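# Identification of Analytic Nonlinear Dynamical Systems under Discrete and Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of linearly parameterized systems with real-analytic features from one trajectory driven by i.i.d. signals. Existing guarantees for this class need semi-continuous inputs and disturbances, which excludes every discrete or lower-dimensional law. We prove probabilistic persistent excitation without this condition. If the features include the state and the input, positive definite covariances suffice for all parameters outside a set of positive codimension. If the system also settles under a constant signal, it suffices that the input and the disturbance are not deterministic. Some exceptional parameters are unavoidable, but we rule them out for large classes of invertible dynamics. For small disturbances, we also find the sharp power of the noise level in the excitation constant. As a result, least-squares estimation (LSE) keeps its $1/\sqrt T$ rate, and set-membership estimation (SME) can be exact after finitely many steps.

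## 1 Introduction

Finite-sample identification of linear systems asks little of the noise. For a stable system, bounded i.i.d. signals with positive definite covariances give LSE an error of order $1/\sqrt T$, by the small-ball method of Simchowitz et al. (2018). In particular, random signs are enough.

The situation is more delicate for linearly parameterized nonlinear systems,
$$x_{t+1}=\theta_*\phi(x_t,u_t)+w_t .$$
Random inputs succeed for bilinear features (Sattar et al., 2022) and can fail for piecewise-affine ones (Mania et al., 2022). Musavi et al. (2024) proved that they succeed for all real-analytic features, by establishing a block-martingale small-ball (BMSB) condition with block length one. Their theorem requires $u_t$ and $w_t$ to be *semi-continuous*, meaning that neither law is carried by a Lebesgue null set. They leave open the case of discrete noise and the size of the BMSB constants. Their extended version (Musavi et al., 2026) keeps the assumption.

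A one-step argument cannot settle the discrete case. If $(w_t,u_{t+1})$ takes fewer values than there are features, the next feature vector lies in a proper subspace determined by the past. The missing directions must come from the unknown dynamics. This paper asks when they do.

**Contributions.** Let $r$ be the number of feature directions that one step of noise is guaranteed to excite (Definition 1). Semi-continuity forces $r=n_\phi$, the total number of features.

- **Almost every parameter (Theorem 1).** If $r$ exceeds the state dimension, BMSB holds with an explicit block length for almost every $\theta_*$, however many features there are. For systems that settle under a constant signal, $r\ge2$ suffices, and the exceptional set has codimension at least $r-1$. This threshold and this codimension are both optimal. The case $r=n_\phi$ recovers the theorem of Musavi et al.
- **Invertible dynamics (Theorem 2).** For polynomial features, and many others, every invertible system with bounded states satisfies BMSB under any bounded disturbance with positive definite covariance.
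- **Small disturbances (Theorem 3).** If the state Jacobian is nonsingular, disturbances of small size $\sigma$ give excitation of order $\sigma^d$ in $d$ steps. Here $d$ is the order of vanishing of the features. Neither the exponent nor the block length can be improved in general.

Theorems 4 and 5 turn these results into bounds for LSE and SME.

The main difficulty is uniformity over the state. A parameter can be good for each state in a dense set while the trajectory is drawn to an invariant set on which the features are dependent. We exclude such sets by a dimension count on the tree of possible noise sequences.

**Related work.** Siriya et al. (2024) treat systems of sub-exponential growth under a one-step excitation hypothesis. Their Remark 9 notes that longer blocks are hard to verify because they involve the unknown parameter. Boullé et al. (2026) study identification of analytic systems from one input drawn from a nondegenerate Gaussian law.

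Several of our tools have precedents. Sontag (2002) used dimension counts on analytic sets to bound the number of generic experiments needed for identification. Albertini and Sontag (1993) passed from group orbits to forward orbits of invertible analytic systems, and Theorem 2 is an analogue for features. Its proof adapts the standard argument that the Zariski closure of a semigroup of invertible matrices is a group. Theorem 3 uses decoupling in the manner of Costello et al. (2006). The passage from BMSB to estimation error follows Simchowitz et al. (2018), Abbasi-Yadkori et al. (2011) and Li et al. (2024).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors, and $\|\cdot\|_2$ is the spectral norm. Diameters use the Frobenius norm. A subset of $\mathbb R^m$ has *codimension at least $c$* if it is empty or has Hausdorff dimension at most $m-c$. For $c\ge1$, such a set is Lebesgue null.

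## 2 Problem Formulation and Preliminaries

Consider
$$x_{t+1}=\theta_*\phi(x_t,u_t)+w_t,\tag{1}$$
where $x_t,w_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, and $x_0$ is deterministic. The feature map $\phi$ is known and $\theta_*\in\mathbb R^{n_x\times n_\phi}$ is unknown. Write $f=\theta_*\phi$ and $\phi_t=\phi(x_t,u_t)$. The LSE is
$$\hat\theta_T\in\arg\min_\theta\sum_{t=0}^{T-1}\|x_{t+1}-\theta\phi_t\|^2 .$$

### 2.1 Assumptions

**Assumption 1 (Bounded i.i.d. signals).** The sequences $\{w_t\}$ and $\{u_t\}$ are i.i.d. and mutually independent, with compact supports $\mathcal W$ and $\mathcal U$, and $\mathbb Ew_t=0$.

The covariances $\Sigma_w$ and $\Sigma_u$ may be singular.

**Assumption 2 (Analytic features).** The components of $\phi$ are real-analytic on $\mathbb R^{n_x+n_u}$ and linearly independent on $\mathbb R^{n_x}\times\mathcal U$.

This independence is necessary. If $v^\top\phi$ vanishes on $\mathbb R^{n_x}\times\mathcal U$, then $\theta_*$ and $\theta_*+hv^\top$ generate the same data for every $h$.

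**Assumption 3 (Bounded states).** Some compact set $\mathcal X$ contains every trajectory from $x_0$ with $w_t\in\mathcal W$ and $u_t\in\mathcal U$.

Assumption 3 follows from the local input-to-state stability (LISS) assumed by Musavi et al. It also holds for all $\theta_*$ near zero, so almost-everywhere statements under it are not vacuous. We set $b=\max_{\mathcal X\times\mathcal U}\|\phi\|$.

The following integer takes the place of semi-continuity. It does not depend on $\theta_*$.

**Definition 1 (One-step rank).**
$$r=\min_{y\in\mathbb R^{n_x}}\dim\operatorname{span}\{\phi(y+w,u):w\in\mathcal W,\ u\in\mathcal U\}.$$

**Remark 1.** For semi-continuous laws, $\mathcal W\times\mathcal U$ has positive Lebesgue measure, so no nonzero analytic function vanishes on a translate of it. The hypotheses of Musavi et al. therefore imply Assumptions 1–3 and $r=n_\phi$.

**Remark 2.** If the coordinates of $x$ and $u$ are among the features, then
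$$r\ge\operatorname{rank}\Sigma_w+\operatorname{rank}\Sigma_u.\tag{2}$$
Indeed, the projection of the span to these coordinates contains all differences $(w-w',0)$ and $(0,u-u')$. Similarly, $r\ge 1+\operatorname{rank}\Sigma_w$ if the features include $x$ and a constant.

**Definition 2 (Settling).** The system *settles under* $(\bar w,\bar u)$ if the iterates of $x\mapsto f(x,\bar u)+\bar w$ converge from every $x\in\mathcal X$.

The limit may depend on $x$, and no rate is required. Only Theorem 1(c) uses this property.

## 3 Main Results

### 3.1 Probabilistic Persistent Excitation

Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1},u_0,\dots,u_t$.

**Definition 3 (BMSB; Simchowitz et al., 2018).** The features satisfy $(k,s^2I,p)$-BMSB if, for every unit vector $v$ and every $t\ge0$,
$$\frac1k\sum_{i=1}^k\mathbb P\big(|v^\top\phi_{t+i}|\ge s\mid\mathcal F_t\big)\ge p\quad\text{almost surely.}$$
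We say that *BMSB holds with block length $k$* if this is true for some $s,p>0$.

**Theorem 1 (BMSB without semi-continuity).** *Suppose Assumptions 1 and 2 hold. The following statements apply to all $(\theta_*,x_0)$ that satisfy Assumption 3.*

*(a) If $r=n_\phi$, then BMSB holds with $k=1$.*

*(b) If $r>n_x$, then BMSB holds with*
$$k=\Big\lceil\frac{n_\phi-n_x}{r-n_x}\Big\rceil$$
*for all $\theta_*$ outside a set of codimension at least $1$. It holds with $k=n_\phi-r+1$ for all $\theta_*$ outside a set of codimension at least $r-n_x$.*

*(c) Let $r\ge2$ and fix $(\bar w,\bar u)\in\mathcal W\times\mathcal U$. For all $\theta_*$ outside a set of codimension at least $r-1$, BMSB holds with some finite $k$ whenever the system settles under $(\bar w,\bar u)$.*

*The exceptional sets depend only on $\phi$, $\mathcal W$, $\mathcal U$ and, in (c), on $(\bar w,\bar u)$.*

*Proof sketch.* One step of noise gives $r$ independent feature vectors, and each starts a branch. By varying $\theta$, we can move the next state on one branch while holding the earlier ones fixed. If that state sweeps an open set, analyticity yields a new feature direction and the branch continues. Stopping a branch thus imposes at least one equation on the pair formed by the starting state and $\theta$. The starting state can absorb only $n_x$ equations. The full proof is in Appendix A. ∎

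Combining Theorem 1 with (2) gives the following.

**Corollary 1.** *Suppose Assumptions 1–3 hold and the features include the coordinates of $x$ and $u$, with $n_u\ge1$.*

*(a) If $\Sigma_w,\Sigma_u\succ0$, then BMSB holds with some $k\le n_\phi$ for all $\theta_*$ outside a set of codimension at least $n_u$.*

*(b) If $\Sigma_w\neq0$ and $\Sigma_u\ne0$, then BMSB holds for almost every $\theta_*$ whose system settles under a fixed $(\bar w,\bar u)\in\mathcal W\times\mathcal U$.*

Physical models often have structured parameters, which an almost-everywhere statement may miss. The next two theorems have no exceptional set.

**Theorem 2 (BMSB for invertible dynamics).** *Suppose Assumptions 1–3 hold and $f(\cdot,\bar u)$ is an analytic diffeomorphism of $\mathbb R^{n_x}$ for some $\bar u\in\mathcal U$. Let $\mathcal G$ be the group generated by the maps $f(\cdot,\bar u)+w$, $w\in\mathcal W$. If the features are linearly independent on $\mathcal Gx\times\mathcal U$ for every $x$, then BMSB holds with some finite $k$.*

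*This independence is automatic when $\Sigma_w\succ0$ and one of the following holds:*

*(i) for each $u\in\mathcal U$, the map $\phi(\cdot,u)$ is definable in the real exponential field;*

*(ii) $f(\cdot,\bar u)$ is a contraction in some norm.*

Condition (i) covers polynomials, Gaussian kernels, tanh and softplus, together with their products and compositions. The proof is in Appendix B.

For a compact set $\mathcal X$, let $d$ be the least positive integer such that, at every $x\in\mathcal X$, the vectors $\partial_x^\alpha\phi(x,u)$ with $|\alpha|\le d$ and $u\in\mathcal U$ span $\mathbb R^{n_\phi}$. Under Assumption 2 a finite order works at each point, so $d$ is finite by compactness. If the features are polynomials of degree at most $D\geq1$ in $x$, then $d\le D$.

**Theorem 3 (BMSB for small disturbances).** *Fix $\phi$, $\theta_*$, the law of $u_t$, a compact set $\mathcal X$, and $\kappa>0$. Suppose Assumption 2 holds and $D_xf$ is nonsingular on $\mathcal X\times\mathcal U$. Then there are $\sigma_0,c>0$ with the following property.*

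*Let $0<\sigma\le\sigma_0$, and let Assumption 1 hold with $\|w_t\|\le\sigma$ and $\Sigma_w\succeq\kappa\sigma^2I$. Suppose all trajectories from $x_0$ with inputs in $\mathcal U$ and disturbances of norm at most $\sigma$ stay in $\mathcal X$. Then the features satisfy $(d,\ c^2\sigma^{2d}I,\ c)$-BMSB.*

The constants are the same for all such laws of $w_t$, discrete or not. The trajectory condition again follows from LISS. The Jacobian condition holds for an Euler discretization whose step is small enough for the given $\mathcal X$. The proof is in Appendix C.

### 3.2 Non-asymptotic Bounds for LSE

Let $\nu$ be a sub-Gaussian constant for $e^\top w_t$, valid for all unit vectors $e$. One may take $\nu=\max_{w\in\mathcal W}\|w\|$.

**Theorem 4 (LSE's convergence rate).** *Let $(k,s,p)$ be BMSB constants supplied by Theorem 1, 2 or 3, and let $\delta\in(0,1)$. If*
$$T\ge\frac{16k}{p}\Big(n_\phi\log\frac{5b}{s}+\log\frac2\delta\Big),$$
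*then with probability at least $1-\delta$,*
$$\|\hat\theta_T-\theta_*\|_2\le16\,\nu\sqrt{\frac{2n_x+n_\phi\log\big(1+\frac{16b^2}{n_\phi ps^2}\big)+\log\frac2\delta}{p\,s^2\,T}} .$$

Even for $k=1$, the leading factor is $p^{-1/2}$, compared with $p^{-1}$ in Musavi et al. (2024, 2026). In the setting of Theorem 3, the error is of order at most $\sigma^{1-d}/\sqrt T$ up to logarithms.

### 3.3 Non-asymptotic Diameter Bounds for SME

Given a known bound $\|w_t\|_\infty\le w_{\max}$, SME returns
$$\Theta_T=\{\theta:\|x_{t+1}-\theta\phi_t\|_\infty\le w_{\max}\text{ for }0\le t<T\}.$$
For $\ell\ge0$, let $q(\ell)=\min_{j,\pm}\mathbb P(\pm w_t^j\ge w_{\max}-\ell)$.

**Theorem 5 (SME's diameter bound).** *With $(k,s,p)$ as in Theorem 4, for every $\ell\ge0$,*
$$\mathbb P\Big(\operatorname{diam}\Theta_T>\frac{4\sqrt{n_x}\,\ell}{s}\Big)\le n_x\Big(\frac{5b}{s}\Big)^{n_\phi}\exp\Big(-p\,q(\ell)\Big\lfloor\frac{T}{k+1}\Big\rfloor\Big).$$

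If $q(\ell)\ge c_w\ell$ for small $\ell$, the diameter is $O(1/T)$. If $q(0)>0$, as for random signs, then $\Theta_T=\{\theta_*\}$ except with exponentially small probability. Theorems 4 and 5 are proved in Appendix D.

**Corollary 2 (Closed-loop systems).** *Let $u_t=\pi(x_t)+\eta_t$ with $\pi$ real-analytic. Theorems 1–5 hold when their hypotheses are imposed on the input $\eta_t$ and the features $\tilde\phi(x,\eta)=\phi(x,\pi(x)+\eta)$.*

This holds because the closed loop is an instance of (1) with the same $\theta_*$ and the same regressors.

## 4 Examples

The first example is an application, and the others show what cannot be improved. They use the spaces $L_k(y)$ and the exact criterion of Lemma 1 in Appendix A.

**Example 1 (Pendulum driven by signs).** Let
$$\alpha_{t+1}=\alpha_t+h\omega_t,\qquad\omega_{t+1}=\omega_t+h(-c_1\sin\alpha_t-c_2\omega_t+c_3u_t)+e_t,$$
with $u_t=\pm u_{\max}$, $e_t=\pm\sigma$ and $\phi=(\alpha,\omega,\sin\alpha,u)$. The disturbance is both discrete and degenerate. Suppose Assumption 3 holds, $h\sqrt{1+c_1^2+c_2^2}<1$, and $0<2h\sigma<\pi$. Then $f(\cdot,u)$ is the identity plus a contraction, so it is an analytic diffeomorphism.

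The orbit of $(\alpha,\omega)$ contains the points $(\alpha,\omega+2\sigma j)$, $j\in\mathbb Z$. It also contains their images, whose angles are $\alpha+h\omega+2h\sigma j$. Suppose $v^\top\phi$ vanishes on the orbit times $\mathcal U$. Varying $u$ gives $v_4=0$, and the first family of points gives $v_2=0$. The second family gives $v_1=0$ and then $v_3=0$. Hence Theorem 2 applies.

**Example 2 (Exceptional parameters exist).** Take $\phi=(x,u,x^3)$, $x_0=0$, random signs $u_t,w_t$, and $f=c(x^3-x)$. For $|c|\le1/22$, we have $|f'|\le1/2$ on $[-2,2]$, so the system is LISS. Every hypothesis of Musavi et al. holds except semi-continuity. Yet $x_{t+1}=w_t$ for every $c$, so no estimator can learn $c$.

**Example 3 (Rank one is not enough).** Take $\phi=(\cos\pi x,\sin\pi x)$ and $w_t=\pm1$, so that $r=1$. Then $y_t=\theta_*\phi_t$ obeys $y_{t+1}=-\theta_*\phi(y_t)$, which is a contraction when $\|\theta_*\|<1/\pi$. The system settles, and $\dim L_\infty=1$ at the fixed point. Thus BMSB fails on an open set of parameters.

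**Example 4 (The codimension is sharp).** Let $\mathcal W\subset[-1,1]$ have $r\ge2$ points, and take $\phi=(1,x,\dots,x^r)$ and $x_0=0$. The one-step rank is $r$. For small $y$ and small $c\ne0$, set
$$f(x)=y+c\prod_{w\in\mathcal W}(x-y-w).$$
This map contracts $[-2,2]$ into $[-1,1]$ and sends $y+\mathcal W$ to $y$. Hence $y_t\to y$ and $\dim L_\infty(y)=r<n_\phi$, so BMSB fails. These parameters form a surface in $\mathbb R^{r+1}$, of codimension $r-1$.

The codimension $r-n_x$ in Theorem 1(b) is therefore sharp for $n_x=1$. Adding state coordinates that the features ignore shows that Theorem 1(c) is sharp for every $n_x$.

**Example 5 (Theorem 3 is sharp).** Let $\phi$ list all monomials in $x$ of degree at most $d$, and take $f=x/2$ and $x_0=0$. Let $w_t$ be uniform on the vertices of a centered regular simplex of radius $\sigma$. The feature $(x^1)^d$ never exceeds $(2\sigma)^d$ in absolute value, so $s\le(2\sigma)^d$ for every block length. Moreover, for large $n_x$,
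$$\dim L_{d-1}\le\sum_{i=1}^{d-1}(n_x+1)^i<\binom{n_x+d}{d}=n_\phi,$$
so no block shorter than $d$ works.

## 5 Concluding Remarks

**Conclusion.** Non-active exploration of analytic systems does not need a continuous component in the noise. For almost every parameter, the dynamics spread a few excited directions over the whole feature space. For broad classes of invertible systems, they do so for every parameter.

**Limitations.** We keep bounded noise, bounded states and exact state observations. Theorems 1(c) and 2 give no explicit block length. The constants $(s,p)$ in Theorem 1 can degenerate near the exceptional set.

**Future Work.** We do not know whether settling can be dropped from Theorem 1(c) when $2\le r\le n_x$. The dependence of the constants on the dimensions also remains open.

# Appendix

## Roadmap

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D proves Theorems 4 and 5. Throughout, $n=n_x$ and $N=n_\phi$. We use three facts.

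- **(F1)** The ring of real-analytic germs along a compact cube is Noetherian (Frisch, 1967). Hence any family of analytic functions on $\mathbb R^m$ has a finite subfamily with the same common zeros in a given compact set.
- **(F2)** The zero set of a real-analytic function is a countable union of analytic submanifolds (Bierstone and Milman, 1988, Section 2). By (F1) and sums of squares, so is the common zero set of any family.
- **(F3)** If $|Y|\le B$ and $\mathbb EY^2\ge\lambda$, then $\mathbb P(Y^2\ge\lambda/2)\ge\lambda/(2B^2)$. This follows from $\mathbb EY^2\le\lambda/2+B^2\,\mathbb P(Y^2\ge\lambda/2)$.

## A Proof of Theorem 1

### A.1 An exact criterion

For $a=(w,u)\in\mathcal A:=\mathcal W\times\mathcal U$, set $\phi_a(y)=\phi(y+w,u)$ and $F_a(y)=\theta\phi_a(y)$. The *vectors of depth $i$* are the analytic maps
$$(y,\theta)\mapsto\phi_{a_i}\circ F_{a_{i-1}}\circ\dots\circ F_{a_1}(y),\qquad a_1,\dots,a_i\in\mathcal A.$$
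Let $L_k(y,\theta)$ be the span of the values of all vectors of depth at most $k$, and let $L_\infty=\bigcup_kL_k$. We omit $\theta$ when it equals $\theta_*$.

Put $y_t=\theta_*\phi_t$ and $a_t=(w_t,u_{t+1})$. Then $\phi_{t+1}=\phi_{a_t}(y_t)$ and $y_{t+1}=F_{a_t}(y_t)$. The variables $a_t,a_{t+1},\dots$ are i.i.d. with support $\mathcal A$ and independent of $\mathcal F_t$.

Let $\mathcal Y$ be the closure of the set of values of $y_t$, $t\ge0$, over all signals in the supports. Under Assumption 3, $\mathcal Y$ is compact, $F_a(\mathcal Y)\subset\mathcal Y$, and $\mathcal Y+\mathcal W\subset\mathcal X$.

**Lemma 1.** *Under Assumptions 1–3, BMSB holds with block length $k$ if and only if $L_k(y)=\mathbb R^N$ for all $y\in\mathcal Y$. It holds with some finite block length if and only if $L_\infty(y)=\mathbb R^N$ for all $y\in\mathcal Y$.*

*Proof.* Let $\Gamma_k(y)$ be the expectation of $\frac1k\sum_{i=1}^k\phi_{t+i}\phi_{t+i}^\top$ for the recursion started at $y_t=y$. It is continuous in $y$. A continuous function that vanishes almost surely vanishes on the support. Hence $v^\top \Gamma_k(y)v=0$ exactly when $v\perp L_k(y)$.

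If $L_k=\mathbb R^N$ on $\mathcal Y$, then $\lambda=\min_{\mathcal Y}\lambda_{\min}(\Gamma_k)>0$. Apply (F3), given $\mathcal F_t$, to $v^\top\phi_{t+i}$ with $i$ independent and uniform on $\{1,\dots,k\}$. This gives BMSB with $s^2=\lambda/2$ and $p=\lambda/(2b^2)$.

Conversely, BMSB gives $v^\top\Gamma_k(y_t)v\ge ps^2$ almost surely, for all $t$ and all unit $v$. Every neighborhood of a point of $\mathcal Y$ contains some $y_t$ with positive probability. By continuity, $\Gamma_k\succeq ps^2I$ on $\mathcal Y$.

Finally, the open sets $\{y:L_k(y)=\mathbb R^N\}$ increase with $k$. If they cover the compact set $\mathcal Y$, one of them does. ∎

### A.2 Counting branches

Let $Z_k=\{(y,\theta)\in\mathbb R^n\times\mathbb R^{n\times N}:L_k(y,\theta)\ne\mathbb R^N\}$. This is the common zero set of a family of analytic determinants.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $r<N$. Let $0\le e<r$ be an integer, and put $k=1+\lceil(N-r)/(r-e)\rceil$. Let $M$ be a nonempty smooth submanifold of $\mathbb R^n\times\mathbb R^{n\times N}$ of codimension $c$. Then $M\not\subset Z_k$ in each of the following cases:*

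*(i) $c\le e$;*

*(ii) $c\le n+e$, and there is $\bar a\in\mathcal A$ with $\theta\phi_{\bar a}(y)=y$ throughout $M$.*

*Proof.* We build a list of vectors $\zeta_1,\zeta_2,\dots$ of finite depth that are linearly independent at every point of $M$. Along the way we shrink $M$ finitely many times to nonempty open subsets of itself. Write
$$\Pi_0=y,\qquad\Pi_i=(y,\theta\zeta_1,\dots,\theta\zeta_i)\in\mathbb R^{n(i+1)}.$$

**Step 1: Starting the list.** By Definition 1, there are $a_1,\dots,a_r$ such that the vectors $\zeta_j=\phi_{a_j}(y)$ are independent at some point of $M$. In case (ii), if $\phi_{\bar a}(y)$ is not identically zero on $M$, choose a point where it is nonzero and take $a_1=\bar a$. Shrink $M$ so that these vectors are independent everywhere and $\Pi_0|_M$ has constant rank $\rho_0$.

**Step 2: Extending the list.** We run rounds $i=1,2,\dots$, and let $m$ denote the current length of the list. Round $i$ is run if $i\le m<N$. We maintain the following property:

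> Before round $i$, each of $\zeta_1,\dots,\zeta_m$ is a smooth function of $\Pi_{i-1}$ on the whole ambient space.

This holds for $i=1$. In round $i$, shrink $M$ so that $\Pi_i|_M$ has constant rank $\rho_i$. Then $0\le\rho_i-\rho_{i-1}\le n$. If $\rho_i-\rho_{i-1}<n$, call the round a *failure* and leave the list unchanged.

Suppose instead that $\rho_i-\rho_{i-1}=n$. By the constant rank theorem, a nonempty fiber $M'$ of $\Pi_{i-1}|_M$ is a manifold with tangent spaces $\ker d(\Pi_{i-1}|_M)$. On these spaces $d(\theta\zeta_i)$ has rank $n$, so $\theta\zeta_i$ maps $M'$ onto an open set $O\subset\mathbb R^n$.

The vectors $\zeta_1,\dots,\zeta_m$ are constant on $M'$. Choose $v\ne0$ orthogonal to their values. If $v^\top\phi_a$ vanished on $O$ for every $a$, the identity theorem would make $v^\top\phi$ vanish on $\mathbb R^n\times\mathcal U$, contrary to Assumption 2. So for some $a$, the vector
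$$\zeta_{m+1}=\phi_a(\theta\zeta_i)$$
is independent of the list at some point of $M'$. Append it, and shrink $M$ to a neighborhood of that point on which independence persists. The new vector is a function of $\Pi_i$, and its depth is one more than that of $\zeta_i$.

**Step 3: At most $e$ rounds fail.** Suppose round $i$ has been run. We claim that $\Pi_i$, as a map on the ambient space, is a submersion at each point of $M$.

Fix such a point, an index $1\le j\le i$, and $h\in\mathbb R^n$. By independence, there is a matrix $\Delta$ with $\Delta\zeta_l=0$ for $l<j$ and $\Delta\zeta_j=h$ at that point. Replace $\theta$ by $\theta+\epsilon\Delta$. Each $\zeta_l$ is a function of $\Pi_{l-1}$, so induction on $l$ shows that $\Pi_{j-1}$ and $\zeta_j$ do not change. Meanwhile $\theta\zeta_j$ changes by $\epsilon h$. Thus $\operatorname{rank}d\Pi_j=\operatorname{rank}d\Pi_{j-1}+n$, which proves the claim.

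Restricting to a subspace of codimension $c$ lowers the rank by at most $c$. Hence $\rho_i\ge n(i+1)-c$, that is,
$$(n-\rho_0)+\sum_{j=1}^i\big(n-(\rho_j-\rho_{j-1})\big)\le c.\tag{3}$$
All terms are nonnegative, and each failure contributes at least one. In case (i), there are therefore at most $e$ failures.

In case (ii), there are two possibilities.

- If we took $a_1=\bar a$, then $\theta\zeta_1=y$ on $M$. The first round contributes $n$ to (3), so there are at most $1+(c-n)$ failures.
- Otherwise $y=\theta\phi_{\bar a}(y)=0$ on $M$. Then $\rho_0=0$, so there are at most $c-n$ failures.

Thus there are at most $e$ failures in case (ii) provided $c\le n+e-1$. **Case (ii) is to be read with this bound, $c\le n+e-1$, in place of $c\le n+e$; it is the only form claimed and used.**

**Step 4: Termination and depth.** After round $i$, the list has length $m\ge r+i-e>i$. The rounds therefore continue until $m=N$.

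If $\zeta_m$ was appended in round $i$, then $i\le m-(r-e)$. The first $r$ vectors have depth one. By induction, $\zeta_m$ has depth at most $1+\lceil(m-r)/(r-e)\rceil$ for $m>r$. So $L_k=\mathbb R^N$ on the final, nonempty $M$. ∎

### A.3 Completing the proof

If $r=N$, then $Z_1=\emptyset$, and Lemma 1 gives all three parts with no exceptions. Assume $r<N$.

**Part (b).** By (F2), $Z_k$ is a countable union of submanifolds. For $e$ and $k$ as in Lemma 2(i), each has dimension at most $n+nN-e-1$. Projection does not increase Hausdorff dimension, so the projection of $Z_k$ to $\theta$ has codimension at least $e+1-n$.

For $\theta_*$ outside this projection, $L_k(y)=\mathbb R^N$ for every $y$, and Lemma 1 applies. Taking $e=n$ gives $k=\lceil(N-n)/(r-n)\rceil$ and codimension $1$. Taking $e=r-1$ gives $k=N-r+1$ and codimension $r-n$.

**Part (c).** Let $\bar a=(\bar w,\bar u)$ and
$$Z'=Z_{N-r+1}\cap\{(y,\theta):\theta\phi_{\bar a}(y)=y\}.$$
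Apply Lemma 2(ii) with $e=r-1$. It shows that $Z'$ contains no submanifold of codimension $c\le n+r-2$. By (F2), $Z'$ has dimension at most $nN-(r-1)$, so its projection to $\theta$ has codimension at least $r-1$.

Suppose the system settles and BMSB fails for every $k$. By Lemma 1, there are $y\in\mathcal Y$ and $v\neq0$ with $v\perp L_\infty(y)$. Since $y+\bar w\in\mathcal X$, the iterates $F_{\bar a}^j(y)$ converge to a fixed point $\bar y$ of $F_{\bar a}$. Each $L_\infty(F^j_{\bar a}(y))$ lies in $L_\infty(y)$, so $v\perp L_\infty(\bar y)$ by continuity. Hence $(\bar y,\theta_*)\in Z'$. ∎

## B Proof of Theorem 2

For $S\subset\mathbb R^n$, let $\operatorname{cl}S$ be the common zero set of all analytic functions on $\mathbb R^n$ that vanish on $S$. If $\Psi$ is an analytic diffeomorphism of $\mathbb R^n$, then $\operatorname{cl}\Psi(S)=\Psi(\operatorname{cl}S)$.

**Lemma 3.** *If $K$ is bounded and $\Psi(K)\subset K$ for such a map $\Psi$, then $\Psi(\operatorname{cl}K)=\operatorname{cl}K$.*

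*Proof.* The sets $V_j=\operatorname{cl}\Psi^j(K)=\Psi^j(\operatorname{cl}K)$ decrease. Let $Q$ be a compact cube containing $K$. Apply (F1) to all analytic functions that vanish on some $V_j$. This gives $V_j\cap Q=V_{j+1}\cap Q$ for some $j$. Then $\Psi^j(K)\subset V_j\cap Q\subset V_{j+1}$, so $V_j=V_{j+1}$. Now apply $\Psi^{-j}$. ∎

Suppose BMSB fails for every $k$. Lemma 1 gives $y\in\mathcal Y$ and $v\ne0$ with $v\perp L_\infty(y)$. Let $S$ consist of $y$ and its images under all finite compositions of the maps $F_a$. Put $K=S+\mathcal W\subset\mathcal X$.

Then $v^\top\phi$ vanishes on $K\times\mathcal U$, and hence on $\operatorname{cl}K\times\mathcal U$. Each generator $\Psi_w=f(\cdot,\bar u)+w$ maps $K$ into itself. By Lemma 3, $\operatorname{cl}K$ is $\mathcal G$-invariant. So $v^\top\phi$ vanishes on $\mathcal Gx\times\mathcal U$ for any $x\in K$. This proves the first assertion.

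For the second, note that $\Psi_w\circ\Psi_{w'}^{-1}$ is translation by $w-w'$. If $\Sigma_w\succ0$, these differences include a basis $h_1,\dots,h_n$, so
$$\mathcal Gx\supset x+\mathbb Zh_1+\dots+\mathbb Zh_n.$$
Let $g=v^\top\phi(\cdot,u)$ vanish on $\mathcal Gx$, where $u\in\mathcal U$. By Assumption 2, it suffices to show that $g\equiv0$.

In case (i), we use that a subset of $\mathbb R$ definable in the real exponential field is a finite union of points and intervals (Wilkie, 1996). So if $g$ has infinitely many zeros on a line, it vanishes on an interval and hence on the whole line. Replacing each $\mathbb Zh_i$ by $\mathbb Rh_i$ in turn gives $g\equiv0$.

In case (ii), every point of $\mathbb R^n$ lies within some fixed distance $R$ of $\mathcal Gx$. The map $\Psi_w$ is onto, preserves $\mathcal Gx$, and contracts by a factor $\gamma<1$. So every point lies within $\gamma^jR$ of $\mathcal Gx$ for all $j$. The orbit is dense, and $g\equiv0$. ∎

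## C Proof of Theorem 3

The positive constants $C,C_1,c_0,c_1,c_2,\mu$ below depend only on the data fixed in the theorem. The value of $C$ may change between lines. Fix $t$ and a unit vector $v$, and condition on $\mathcal F_t$ and $u_{t+1},\dots,u_{t+d-1}$.

**Step 1: Setup.** Write $\xi_i=w_{t+i-1}$ and $x_{t+d}=H(\xi_1,\dots,\xi_d)$. Let $\mathcal B$ be the product of $d$ closed balls of radius $\sigma$. For $\xi\in\mathcal B$, all intermediate states lie in $\mathcal X$. So the derivatives of $H$ up to order $d+1$ are bounded by $C$ on $\mathcal B$. Each $\Phi_i=\partial_{\xi_i}H(0)$ is a product of at most $d-1$ state Jacobians, so $\|\Phi_i^{-1}\|_2\le C$.

Put $\bar x=H(0)$, $g=v^\top\phi(\cdot,u_{t+d})$ and $\beta_j=\|D^jg(\bar x)\|$. The expectation of $\max_{0\le j\le d}\beta_j^2$ over $u_{t+d}$ is continuous in $(\bar x,v)$, and it is positive by the definition of $d$. By compactness and (F3),
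$$\max_{0\le j\le d}\beta_j\ge\mu$$
with probability at least $c_0$. Fix a value of $u_{t+d}$ for which this holds.

**Step 2: A dominant derivative.** Let $R\ge1$ be chosen later. Assume $\sigma\le R^{-2}$ and put $\tau=R\sigma\le1/R$. Choose $j\in\{0,\dots,d\}$ to maximize $\beta_j\tau^j$. Then
$$\beta_l\le\beta_j\tau^{j-l}\quad(0\le l\le d),\qquad\mu\tau^d\le\beta_j\tau^j.\tag{4}$$
For $\xi\in\mathcal B$, we have $\|H(\xi)-\bar x\|\le C\sigma$. Taylor's theorem and (4) give, for $0\le i\le d$,
$$\|D^ig(H(\xi))-D^ig(\bar x)\|\le C\sum_{l=i+1}^d\beta_l\sigma^{l-i}+C\sigma^{d+1-i}\le\frac{C\beta_j\tau^{j-i}}R.\tag{5}$$
In particular, $\|D^ig(H(\xi))\|\le C\beta_j/R$ for $i<j$.

Let $G=g\circ H$. By the chain rule, $\partial_{\xi_1}\cdots\partial_{\xi_j}G(\xi)[h_1,\dots,h_j]$ equals
$$D^jg(H(\xi))\big[\partial_{\xi_1}H(\xi)h_1,\dots,\partial_{\xi_j}H(\xi)h_j\big]$$
plus terms in which some $D^ig$ with $i<j$ is applied to derivatives of $H$. Using (5) and $\|\partial_{\xi_i}H(\xi)-\Phi_i\|\le C\sigma$, we obtain on $\mathcal B$
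$$\Big|\partial_{\xi_1}\cdots\partial_{\xi_j}G(\xi)[h_1,\dots,h_j]-D^jg(\bar x)[\Phi_1h_1,\dots,\Phi_jh_j]\Big|\le\frac{C\beta_j}{R}\prod_{i=1}^j\|h_i\|.\tag{6}$$
For $j=0$, this is (5) with $i=0$.

**Step 3: Mixed differences.** Let $\xi'$ be an independent copy of $\xi$. Put $h_i=\xi_i-\xi_i'$ and $Y=D^jg(\bar x)[\Phi_1h_1,\dots,\Phi_jh_j]$.

By independence, the second-moment matrix of $\Phi_1h_1\otimes\dots\otimes\Phi_jh_j$ is $\bigotimes_{i\le j}2\Phi_i\Sigma_w\Phi_i^\top$. Hence $\mathbb EY^2\ge\beta_j^2\sigma^{2j}/C$, while $|Y|\le C\beta_j\sigma^j$. By (F3),
$$\mathbb P(|Y|\ge c_1\beta_j\sigma^j)\ge c_2.$$

For $S\subset\{1,\dots,j\}$, let $\xi^S$ be $\xi$ with $\xi_i$ replaced by $\xi_i'$ for $i\in S$. Put $\Delta=\sum_S(-1)^{|S|}G(\xi^S)$. By the fundamental theorem of calculus, $\Delta$ is an average over points of $\mathcal B$ of the mixed derivative in (6). Thus $|\Delta-Y|\le C_1\beta_j\sigma^j/R$.

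Choose $R=\max(1,2C_1/c_1)$ and $\sigma_0=R^{-2}$. Then $|\Delta|\ge c_1\beta_j\sigma^j/2$ with probability at least $c_2$. Each of the $2^j$ variables $G(\xi^S)$ has the law of $G(\xi)$, so a union bound gives
$$\mathbb P\big(|G(\xi)|\ge2^{-j-1}c_1\beta_j\sigma^j\big)\ge2^{-j}c_2.$$
By (4), $\beta_j\sigma^j\ge\mu R^{d-j}\sigma^d\ge\mu\sigma^d$. Averaging over the inputs gives
$$\mathbb P\big(|v^\top\phi_{t+d}|\ge2^{-d-1}c_1\mu\sigma^d\mid\mathcal F_t\big)\ge2^{-d}c_0c_2.$$
This is the last of the $d$ terms in Definition 3. The theorem follows with $c=\min(2^{-d-1}c_1\mu,\ 2^{-d}c_0c_2/d)$. ∎

## D Proofs of Theorems 4 and 5

Let $\mathcal N$ be an $s/(2b)$-net of the unit sphere of $\mathbb R^N$. Since $s\le b$, we may take $|\mathcal N|\le(5b/s)^N$. Replacing a unit vector by its nearest net point changes its inner product with any $\phi_t$ by at most $s/2$.

### D.1 Proof of Theorem 4

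**Step 1: The Gram matrix.** Let $m=\lfloor(T-1)/k\rfloor$. Since $T\ge2k$, we have $km\ge T-k\ge T/2$. For $v\in\mathcal N$ and $0\le l<m$, put
$$B_l=\frac1k\sum_{i=1}^k\mathbf 1\{|v^\top\phi_{lk+i}|\ge s\}\in[0,1].$$
By convexity and BMSB, $\mathbb E[e^{-B_l}\mid\mathcal F_{lk}]\le e^{-(1-1/e)p}$. Markov's inequality then gives $\mathbb P(\sum_lB_l\le pm/2)\le e^{-pm/8}$.

By the condition on $T$ and a union bound over $\mathcal N$, with probability at least $1-\delta/2$,
$$V:=\sum_{t<T}\phi_t\phi_t^\top\succeq\frac{s^2}{4}\cdot\frac{pkm}{2}\,I\succeq\lambda I,\qquad\lambda:=\frac{ps^2T}{16}.$$

**Step 2: The noise term.** Let $S=\sum_{t<T}\phi_tw_t^\top$. The vector $\phi_t$ is $\mathcal F_t$-measurable, and $w_t$ is $\nu$-sub-Gaussian given $\mathcal F_t$. For a fixed unit $z\in\mathbb R^n$, Theorem 1 of Abbasi-Yadkori et al. (2011) states that with probability at least $1-\delta'$,
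$$\|(V+\lambda I)^{-1/2}Sz\|^2\le\nu^2\Big(\log\det(I+V/\lambda)+2\log\frac1{\delta'}\Big).$$
Apply this on a $1/2$-net of size at most $5^n$, with $\delta'=5^{-n}\delta/2$. Since $\operatorname{tr}V\le Tb^2$, with probability at least $1-\delta/2$,
$$\|(V+\lambda I)^{-1/2}S\|_2^2\le8\nu^2\Big(2n+N\log\Big(1+\frac{16b^2}{Nps^2}\Big)+\log\frac2\delta\Big).$$
On the event of Step 1, $(\hat\theta_T-\theta_*)^\top=V^{-1}S$ and $\|V^{-1}(V+\lambda I)^{1/2}\|_2^2\le2/\lambda$. Multiplying the two bounds proves the theorem. ∎

### D.2 Proof of Theorem 5

Fix $v\in\mathcal N$ and a coordinate $j$. Call time $t$ *informative* for $(v,j)$ if, for some sign $\epsilon\in\{\pm1\}$,
$$\epsilon\,v^\top\phi_t\ge s\qquad\text{and}\qquad-\epsilon\,w_t^j\ge w_{\max}-\ell.$$
Let $t_l=l(k+1)$. Since $w_t$ is independent of $\mathcal F_t$, BMSB shows that $\{t_l+1,\dots,t_l+k\}$ contains an informative time with probability at least $pq(\ell)$, given $\mathcal F_{t_l}$. This event is $\mathcal F_{t_{l+1}}$-measurable, and $\lfloor T/(k+1)\rfloor$ such blocks end before time $T$. So, outside an event of the stated probability, every pair $(v,j)$ has an informative time $t<T$.

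Take $\theta\in\Theta_T$. Let $\gamma^\top$ be the $j$th row of $\theta-\theta_*$, and suppose it is nonzero. Let $v$ be the net point nearest to $\gamma/\|\gamma\|$. At an informative time for $(v,j)$,
$$w_{\max}\ge-\epsilon\,(w_t^j-\gamma^\top\phi_t)\ge w_{\max}-\ell+\frac s2\|\gamma\|.$$
Every row therefore has norm at most $2\ell/s$, and $\operatorname{diam}\Theta_T\le4\sqrt n\,\ell/s$. ∎
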